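\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ot}{\tilde O}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\Top}{top}
\DeclareMathOperator{\Step}{step}

\title{Solving Dense Linear Systems Without Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether randomness is needed to quickly solve an $n\times n$ linear system with $k$ large singular values, and find that the answer depends on definiteness. For positive semidefinite systems we give a deterministic algorithm that reaches accuracy $\epsilon$ in time
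\[
\Ot\big(n^2\log1/\epsilon+nk^{\omega-1}\big),
\]
where $\omega$ is the exponent of matrix multiplication. This matches the randomized solver of Derezi\'nski and Yang, and is nearly linear in the input size up to $k=n^{0.729}$.

For general systems we consider algorithms that multiply blocks of rows or columns by at most $cn$ vectors in total, for a small constant $c$, and count their passes over the matrix. Conjugate gradient makes $\Ot(k)$ passes and randomized methods make $\Ot(1)$. We show that the deterministic complexity is $\tilde\Theta(\sqrt k)$, by giving a new solver and a matching lower bound.
\end{abstract}

\section{Introduction}

The cost of solving $Ax=b$ depends on more than the condition number of $A$. A much studied example is an $n\times n$ matrix with $k$ \emph{large singular values}, meaning that its other positive singular values are within a constant factor of each other. Regularization often produces such spectra. Conjugate gradient (CG) spends about one iteration on each outlier \cite{AL86}, so it reads the matrix $\Ot(k)$ times. The usual remedy is a preconditioner that removes all $k$ outliers. It is built by multiplying $A$ with $n\times k$ matrices, at a cost of $\Ot(n^2k^{\omega-2})$.

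Derezi\'nski and Yang \cite{DY24} showed that this cost can be avoided. Their block coordinate method runs in time $\Ot(n^2+nk^{\omega-1})$, using blocks that are drawn from a determinantal point process (DPP) or that contain such a draw. Derezi\'nski and Sidford \cite{DS26} later obtained $\Ot(n^2+k^\omega)$ from a chain of random sketches.

These solvers use randomness to make a small part of the matrix represent all $k$ outlying directions, without ever computing those directions accurately. The obvious deterministic substitutes fail. Visiting coordinates cyclically can be polynomially slower than visiting them at random \cite{SY21}, and enumerating polynomially many seeds destroys a nearly linear running time. We therefore ask:
\begin{quote}
How much of the speedup for systems with $k$ large singular values is due to randomness?
\end{quote}

\begin{table}[ht]
\centering
\begin{tabular}{r||c|c|c|c}
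Problem & CG & Randomized & Deterministic (new) & Result\\
\hline\hline
PSD, time & $n^2k$ & \begin{tabular}{c}$n^2+nk^{\omega-1}$ \cite{DY24}\\ $n^2+k^\omega$ \cite{DS26}\end{tabular} & $n^2+nk^{\omega-1}$ & Thm \ref{thm:psd}\\
Positive definite, passes & $k$ & $1$ & $1$ & Lem \ref{lem:few}\\
General, passes & $k$ & $1$ & $\sqrt k$, optimal & Thms \ref{thm:gen}, \ref{thm:lower}
\end{tabular}
\caption{Cost of solving a system with $k$ large singular values, up to logarithmic factors.}
\end{table}

\subsection{Main Results}

For positive semidefinite (psd) matrices, the bound of \cite[Theorem 1.3]{DY24} holds with no randomness, including its dependence on the sparsity $\nnz^*(A)=n\max_i\nnz(A_{i,:})\le n^2$.

\begin{theorem}[PSD systems, simplified Theorem \ref{thm:psd}]\label{t:psd}
Given $k$, a psd matrix $A\in\R^{n\times n}$ with at most $k$ large eigenvalues, and $b\in\range(A)$, a deterministic algorithm finds $\tilde x$ with $\|\tilde x-A^\dagger b\|_A\le\epsilon\|A^\dagger b\|_A$ in time
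\[
\Ot\big(nk^{\omega-1}+(\nnz^*(A)+nk)\log1/\epsilon\big).
\]
\end{theorem}

\begin{remark}
Here $\Ot$ hides only powers of $\log n$, so the outliers may be arbitrarily large. With $\omega<2.372$, the time is $\Ot(n^2\log1/\epsilon)$ for $k\le n^{0.729}$. We know of no earlier deterministic solver that beats the cost of multiplying $A$ by an $n\times k$ matrix. With the multiplication bounds used in \cite{DY24}, that cost is nearly quadratic only up to $k\approx n^{0.32}$.
\end{remark}

\paragraph{General systems.} To compare deterministic and randomized solvers unconditionally, we let an algorithm multiply any $s$ rows or columns of $A$ by vectors, and charge it $s/n$ \emph{passes} (Definition \ref{def:model}). Each vector counts as one \emph{product}. Using $\Ot(k)$ products, a randomized algorithm needs only $\Ot(1)$ passes, and so does a deterministic one if $A$ is positive definite (Lemma \ref{lem:few}). Without definiteness, a deterministic algorithm can still improve quadratically on CG.

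\begin{theorem}[General systems, simplified Theorem \ref{thm:gen}]\label{t:gen}
Given $k$, an invertible matrix $A$ with at most $k$ large singular values, and a constant-factor estimate of $\sigma_n(A)$, a deterministic algorithm finds $\tilde x$ with $\|A\tilde x-b\|\le\epsilon\|b\|$ using $\Ot(k)$ products, $\Ot(\sqrt k)$ passes and $\Ot(n^2\sqrt k+nk^2)$ time.
\end{theorem}

\paragraph{Lower bound.} The exponent $1/2$ is optimal, so randomness gives a polynomial advantage.

\begin{theorem}[Lower bound, simplified Theorem \ref{thm:lower}]\label{t:lower}
There is a constant $c>0$ such that, for $1/c\le k\le cn$, every deterministic algorithm that uses at most $cn$ products and solves all systems with $1\le\sigma_n(A)\le\sigma_{k+1}(A)\le2$ to relative residual $k^{-1/4}$ makes $\Omega(\sqrt k)$ passes.
\end{theorem}

Some limit on the products is necessary, because $n$ products reveal $A$ in one pass.

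\paragraph{Scope of the results.} We work in exact arithmetic. In statements about passes, $\Ot$ also hides logarithms of $1/\epsilon$ and of the condition number. For dense matrices with $k\gg n^{1/(\omega-1)}$, the randomized bound of \cite{DS26} is still better than Theorem \ref{t:psd}. Theorem \ref{t:lower} is a query bound, and does not cover algorithms that work on the individual entries. Since $n^2k^{\omega-2}<n^2\sqrt k$ when $\omega<5/2$, the gain in Theorem \ref{t:gen} is in passes, and in time under classical matrix multiplication.

\subsection{Our Techniques}

\textbf{1. A short list of blocks in place of a DPP.} We put the coordinates at the leaves of a binary tree. Each node merges the weighted coordinates of its children and discards about half of them, keeping a regularized spectral approximation. The error of such an approximation is usually written as a multiple of the identity. We use the fact that it is a multiple of the projection associated with the merged block, which is also the projection applied by a coordinate descent step on that block. Summing the errors over the tree shows that one of its $O(n/k)$ blocks always achieves the decrease that \cite[Lemma 4.1]{DY24} guarantees in expectation for a DPP. Weighted sums of squared residuals identify such a block.

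\textbf{2. Halving in matrix multiplication time.} Each node must solve a matrix discrepancy problem in $\Ot(k^\omega)$ time. This takes $\Ot(k)$ sequential decisions, each guided by the trace of a matrix exponential. We read all these traces off one block elimination over truncated power series.

\textbf{3. Predicting the gradient.} For a general matrix, the best block depends on a gradient that costs a full pass to compute. We compute it from a low-rank model of the matrix instead. Each step either reduces the residual or increases one of two determinants, which the singular values of $A$ bound from above.

\textbf{4. An adversary with few outliers.} The hard matrix is $I+K$, where $K$ is the skew-symmetric matrix of signed areas swept by a path in $\R^n$. The path moves away from every coordinate that the algorithm touches. Resisting for $R$ passes creates only $O(R^2)$ large singular values.

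\subsection{Background and Related Work}

\textbf{Solvers for outlying spectra.} The randomized bounds of \cite{DY24} were refined in \cite{DLNR25,DMY25,DNRY25,DS26}; see \cite[Section 2.4]{Simons} for a survey. Our psd solver is closest to that of Lok and Rebrova \cite{LR25}, who also keep the residual zero on a fixed set of pivots, but choose both pivots and blocks at random. Block factorizations are reused in \cite{DNRY25}. Greedy block rules are classical \cite{NLS22}. What we add is a quickly computable family of blocks on which a greedy rule attains the DPP rate.

\textbf{Deterministic matrix approximation.} Our tree follows the merge-and-reduce scheme \cite{CM96}. The halving step is a deterministic form of ridge leverage score sampling, and its trace guarantee is the projection-cost preservation of \cite{CMM17}. The potential comes from matrix concentration and its derandomizations \cite{Tro12,WX08,Zou12}. Making decisions during a fast elimination is an idea we take from matching algorithms \cite{MS04}. Fast deterministic spectral approximations with additive error appear in \cite{BDM24}.

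\textbf{Subspace methods.} Optimizing over block-supported directions is related to multipreconditioned CG \cite{BG06}, and determinant bounds for CG go back to Kaporin \cite{Kap94}. Our low-rank model is a cross approximation \cite{Beb00}. The alternation between making progress and updating a model follows Karmarkar, O'Carroll and Sidford \cite{KOS25}, who use full matrix-vector products.

\textbf{Lower bounds.} Even randomized solvers need $\Omega(k)$ matrix-vector products \cite{DLNR25,DEM26}. Counting products alone therefore does not reveal the role of randomness, and the product count in Theorem \ref{t:gen} is nearly optimal. Our adversary is a resisting oracle in the sense of \cite{NY83}. Woodworth and Srebro \cite{WS16} used one to separate deterministic from randomized finite-sum optimization. Ours must also answer both row and column queries, on arbitrary sets, while keeping all but $k$ singular values bounded.

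\section{Preliminaries}

\paragraph{Notation.} Singular values $\sigma_i$ and eigenvalues $\lambda_i$ are in decreasing order, and $\lambda_{\min}^+$ is the least positive eigenvalue. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_A^2=x^\top Ax$. For $S\subseteq[n]$, let $\R^S$ be the space of vectors supported on $S$, and $E_S$ the orthogonal projection onto it. We assume $\epsilon\le1/2$. The characteristic polynomial and the pseudoinverse of an $s\times s$ matrix can be computed deterministically in $\Ot(s^\omega)$ time \cite{KG85,IMH82}.

\paragraph{Block coordinate descent.} Let $A$ be psd and $b=Ax^*$. Let $a_1,\dots,a_n$ be the columns of $A^{1/2}$, which appear only in the analysis, and let $P_S$ be the orthogonal projection onto the span of $\{a_i:i\in S\}$. For an iterate $x$, put $y=A^{1/2}(x^*-x)$ and $r=b-Ax$. Then
\begin{equation}\label{eq:res}
\|y\|=\|x-x^*\|_A,\qquad r_i=a_i^\top y,\qquad \|r\|^2\ge\lambda_{\min}^+(A)\|y\|^2.
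\end{equation}
The update $\Step(x,S)$ adds $(A_{S,S})^\dagger r_S$ to $x_S$. It replaces $y$ by $(I-P_S)y$, so the new residual vanishes on $S$.

\paragraph{Elementary symmetric polynomials.} For a nonnegative vector $\nu$, let $e_j(\nu)$ be its $j$th elementary symmetric polynomial. Newton's inequalities imply $e_{j-1}^2\ge e_je_{j-2}$.

\begin{lemma}[Special case of Lemma 3.1 in \cite{GS12}]\label{lem:gs}
If $\nu_1\ge\nu_2\ge\dots\ge0$ and $e_{2k}(\nu)>0$, then $e_{2k}(\nu)/e_{2k-1}(\nu)\le\frac1k\sum_{i>k}\nu_i$.
\end{lemma}

\paragraph{Trace exponentials.} The map $X\mapsto\tr e^X$ is monotone in the psd order, and satisfies the following.

\begin{lemma}[Corollary 3.3 and Lemma 4.3 in \cite{Tro12}]\label{lem:tropp}
For symmetric matrices $X$ and $Y$, we have $\frac12(\tr e^{X+Y}+\tr e^{X-Y})\le\tr e^{X+Y^2/2}$.
\end{lemma}

\paragraph{Passes and products.} Let $\mathcal A(k,\kappa)$ be the set of $A\in\R^{n\times n}$ with $1\le\sigma_n(A)\le\sigma_{k+1}(A)\le\kappa$, where $1\le k<n$. Algorithms for this class are given $k$, $\kappa$ and $b$.

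\begin{definition}\label{def:model}
A query consists of a set $S\subseteq[n]$ and a nonempty list of vectors. For each vector $v$ in the list, it returns $AE_Sv$, $A^\top E_Sv$, $E_SAv$ and $E_SA^\top v$. It counts as $|S|/n$ passes, whatever the length of the list, and as one product per vector. Queries may be chosen adaptively.
\end{definition}

\section{Main Algorithms}

\subsection{Greedy Coordinate Descent-type Solver}

Algorithm \ref{alg:psd} uses a routine \textsc{Halve}, specified in Lemma \ref{lem:halve}. It takes weights $w\in\R^n_{\ge0}$ and returns sparser weights $w'$ together with an error level $\mu\ge0$. An internal node $v$ of the tree, with input $w_v$ and output $(w_v',\mu_v)$, is scored using
\begin{equation}\label{eq:score}
\Delta_v(r)=\sum_i\big((1-\delta)w_{v,i}-w'_{v,i}\big)r_i^2.
\end{equation}

\begin{algorithm}[ht]
\caption{Deterministic solver for psd systems.}\label{alg:psd}
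\begin{algorithmic}[1]
\State \textbf{Input:} psd matrix $A$, vector $b$, integers $k$ and $t_{\max}$;
\State $L\gets\lceil\log_2(n/k)\rceil$ and $\delta\gets1/(5L)$;
\State Split $[n]$ into $2^L$ sets of size at most $k$, the leaves of a complete binary tree;
\State For each leaf $v$, let $w'_v$ be the indicator vector of its set;
\For{each internal node $v$, from the bottom up}
\State $w_v\gets$ the sum of $w'$ over the two children, and $S_v\gets\supp(w_v)$;
\State $(w_v',\mu_v)\gets\textsc{Halve}(w_v)$; \Comment{$\Ot(k^\omega)$ time.}
\EndFor
\State $S_0\gets\supp(w'_{\rm root})$ and $x_0\gets\Step(0,S_0)$;
\For{$t=0,\dots,t_{\max}-1$}
\State Update $r=b-Ax_t$, and return $x_t$ if $r=0$; \Comment{$\Ot(k\nnz^*(A)/n)$ time.}
\State Among internal nodes with $\mu_v>0$, choose $v$ maximizing $\Delta_v(r)/\mu_v$;
\State $x_{t+1}\gets\Step(x_t,S_v\cup S_0)$; \Comment{$\Ot(k^2)$ time, with stored pseudoinverses.}
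\EndFor
\State \Return $x_{t_{\max}}$;
\end{algorithmic}
\end{algorithm}

\begin{theorem}[PSD solver]\label{thm:psd}
Let $A$ be psd, $b\in\range(A)$, $x^*=A^\dagger b$ and $1\le k<\rank(A)$. Put $\bar\kappa_k=\frac1{\rank(A)-k}\sum_{i>k}\lambda_i(A)/\lambda_{\min}^+(A)$. The iterates of Algorithm \ref{alg:psd} satisfy
\[
\|x_t-x^*\|_A^2\le\exp\Big(-\frac{tk}{n\bar\kappa_k}\Big)\|x^*\|_A^2.
\]
It reaches $\|x_t-x^*\|_A\le\epsilon\|x^*\|_A$ in time $\Ot\big(nk^{\omega-1}+(\nnz^*(A)+nk)\,\bar\kappa_k\log1/\epsilon\big)$.
\end{theorem}

\subsection{Minimal Residual-type Solver}

For $A\in\mathcal A(k,\kappa)$, set
\[
K=\begin{pmatrix}0&A\\-A^\top&0\end{pmatrix},\qquad B=\big\lceil\sqrt{k/\kappa}\big\rceil,\qquad m=4\kappa B,\qquad M=mI+K.
\]
Partition $[2n]$ into $B$ blocks of size at most $\lceil2n/B\rceil$. For $g\ne0$, let $\Top(g)$ be the restriction of $g$ to a block on which its norm is largest, scaled to unit length. Thus $g^\top\Top(g)\ge\|g\|/\sqrt B$.

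The algorithm stores matrices $U$ and $V$, together with $KU$ and $KV$. Both start empty and \emph{persist between calls}. They define
\begin{equation}\label{eq:model}
Q=I-UU^\top,\qquad N=K-KV(V^\top KV)^{-1}V^\top K,\qquad \hat M=M-QNQ.
\end{equation}
Since $K^\top=-K$, the stored products determine $K-N$ and $K-QKQ$. So the model $\hat M=mI+(K-QKQ)+Q(K-N)Q$ can be applied without a query.

\begin{algorithm}[ht]
\caption{Approximate solver for $Md=f$.}\label{alg:gen}
\begin{algorithmic}[1]
\Loop
\State $d\gets$ the minimizer of $\|f-Md\|$ over $\range(U)$, and $r\gets f-Md$;
\State \textbf{if} $\|r\|\le\|f\|/(2m)$ \textbf{then return} $d$;
\State $u\gets\Top(\hat M^\top r)$; query $Ku$ and compute $Nu$; \Comment{$O(1/B)$ passes.}
\If{$\|Nu\|>2\kappa\sqrt B$} \Comment{Model update.}
\State $u'\gets\Top(Nu)$; query $Ku'$; append $u$ and $u'$ to $V$; \Comment{$O(1/B)$ passes.}
\EndIf
\State Append $u$ to $U$;
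\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}[General solver]\label{thm:gen}
For $A\in\mathcal A(k,\kappa)$, iterative refinement with Algorithm \ref{alg:gen} (Section \ref{s:refine}) finds $\tilde x$ with $\|A\tilde x-b\|\le\epsilon\|b\|$. It uses $\Ot(k+\kappa)$ products, $\Ot(\kappa+\sqrt{k\kappa})$ passes, and $\Ot\big(n^2(\kappa+\sqrt{k\kappa})+nk^2\big)$ time.
\end{theorem}

\section{Overview of the Analysis}

This section derives Theorem \ref{thm:psd} from two lemmas, proved in Sections \ref{s:halve} and \ref{s:greedy}. General systems are treated separately in Sections \ref{s:gen} and \ref{s:lower}.

\subsection{Deterministic Halving}

Let $\Pi$ be the orthogonal projection onto $k$ leading eigenvectors of $A$. For weights $w\ge0$, define
\[
\Sigma(w)=\sum_iw_ia_ia_i^\top,\qquad \tail(w)=\tr\big((I-\Pi)\Sigma(w)\big).
\]
Both are linear in $w$. We have $\Sigma(\mathbf 1)=A$ and $\tail(\mathbf 1)=\sum_{i>k}\lambda_i(A)$. The algorithm never computes $\Pi$.

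\begin{lemma}[Halving]\label{lem:halve}
Let $w\ge0$ have support $S$, let $\delta\in(0,1)$, and put $h=1+8k\delta^{-2}\log(3n)$. From $w$ and $A_{S,S}$, one can compute $w'\ge0$ and $\mu\ge0$ deterministically, in time $|S|^\omega\,\mathrm{poly}(\delta^{-1}\log n)$, such that:
\begin{enumerate}
\item[(a)] $\supp(w')\subseteq S$ and $|\supp(w')|\le(|S|+h)/2$;
\item[(b)] $(1-\delta)\Sigma(w)-\Sigma(w')\preceq\delta\mu P_S$;
\item[(c)] $\mu\le\tail(w)/k$ and $\tail(w')\le(1+5\delta)\tail(w)$.
\end{enumerate}
\end{lemma}

\subsection{Replacing DPP Sampling with a Greedy Choice}

Part (b) makes the score of a node a lower bound on the progress of its block. Part (c) ensures that some score is large.

\begin{lemma}[Greedy choice]\label{lem:greedy}
Let $y$ and $r$ be as in \eqref{eq:res}, and suppose that $r\ne0$ vanishes on $S_0$. Then some internal node has $\mu_v>0$, and the node chosen by Algorithm \ref{alg:psd} satisfies
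\[
\|P_{S_v}y\|^2\ge\frac{k\,\|r\|^2}{\sum_{i>k}\lambda_i(A)}.
\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm:psd}}

\begin{proof}
Every block used contains $S_0$, so the residual of every $x_t$ vanishes on $S_0$. A step lowers $\|y\|^2$ by $\|P_{S_v\cup S_0}y\|^2\ge\|P_{S_v}y\|^2$. By Lemma \ref{lem:greedy} and \eqref{eq:res}, this is at least $\frac k{n\bar\kappa_k}\|y\|^2$. Also $\|x_0-x^*\|_A\le\|x^*\|_A$. This proves the rate, so $O(\frac nk\bar\kappa_k\log1/\epsilon)$ iterations suffice.

By Lemma \ref{lem:halve}(a) and induction on the height, $|S_v|\le2k+Lh=O(k\log^4n)$. There are $O(n/k)$ nodes. After the rows of $A$ are sorted for entry lookup, building the tree and storing the pseudoinverses for $S_0$ and all $S_v\cup S_0$ takes $\Ot(nk^{\omega-1})$ time.

An iteration computes its update in $\Ot(k^2)$ time and changes $\Ot(k\nnz^*(A)/n)$ entries of $r$. A coordinate enters \eqref{eq:score} only at the $L$ ancestors of its leaf. So the scores can be kept in a heap at polylogarithmic cost per changed entry. Multiplying by the number of iterations gives the stated time.
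\end{proof}

\section{Deterministic Halving}\label{s:halve}

\subsection{Signing in Matrix Multiplication Time}

\begin{lemma}[Signing]\label{lem:sign}
Let $\delta\in(0,1)$ and $\eta=\delta^2/(4\log(3n))$. Let $\psi_1,\dots,\psi_{2q}\in\R^n$, with $2q\le n$, satisfy $\sum_i\psi_i\psi_i^\top\preceq I$ and $\|\psi_i\|^2\le\eta$. Given their Gram matrix $\Gamma$, one can find signs $\xi_i\in\{\pm1\}$ with $\xi_{2j}=-\xi_{2j-1}$ and
\[
\Big\|\sum_i\xi_i\psi_i\psi_i^\top\Big\|\le\delta
\]
deterministically, in time $q^\omega\,\mathrm{poly}(\delta^{-1}\log n)$.
\end{lemma}

\begin{proof}
Put $\theta=2\log(3n)/\delta$, so that $\theta\eta=\delta/2$. Define
\[
c_i^\pm=\pm\theta\xi_i-\theta^2\eta,\qquad X_j^\pm=\sum_{i\le2j}c_i^\pm\psi_i\psi_i^\top,\qquad \Phi_j=\tr e^{X_j^+}+\tr e^{X_j^-}.
\]

\emph{Choosing the signs.} Let $Y$ and $T$ be the difference and the sum of $\psi_{2j-1}\psi_{2j-1}^\top$ and $\psi_{2j}\psi_{2j}^\top$. Then $X_j^\pm=X_{j-1}^\pm-\theta^2\eta T\pm\theta\xi_{2j-1}Y$ and $Y^2\preceq2\eta T$. By Lemma \ref{lem:tropp} and monotonicity, the average of $\Phi_j$ over the two values of $\xi_{2j-1}$ is at most $\Phi_{j-1}$. We evaluate both candidates to additive error $1$ and keep the one that appears smaller. Then $\Phi_q\le2n+2q\le3n$, so $X_q^\pm\preceq\log(3n)I$. It follows that
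\[
\Big\|\sum_i\xi_i\psi_i\psi_i^\top\Big\|\le\frac{\log(3n)}\theta+\theta\eta=\delta.
\]

\emph{Reducing to determinants.} We have $0<|c_i^\pm|\le2\theta$, so $\|X_j^\pm\|\le2\theta$. Cutting the exponential series at degree $p=\lceil11\theta\rceil$ changes each trace by at most $n\sum_{l>p}(2e\theta/l)^l\le n2^{-p}\le1/2$. So it suffices to compute $\tr(X_j^\pm)^l$ for $l\le p$. We handle the two superscripts side by side and drop them from the notation. Let $C=\mathrm{diag}(c_i)$. In the ring $\R[\zeta]/(\zeta^{p+1})$,
\[
D_j:=\det(I-\zeta X_j)=\Big(\prod_{i\le2j}c_i\Big)\det\big((C^{-1}-\zeta\Gamma)_{[2j],[2j]}\big),
\qquad -\log D_j=\sum_{l=1}^p\frac{\zeta^l}l\tr X_j^l.
\]
Thus $D_j$ yields the traces in $\mathrm{poly}(p)$ time.

\emph{Computing the determinants.} The signs enter $C^{-1}-\zeta\Gamma$ only on the diagonal. Consider an interval $J$ of pairs, with all earlier signs fixed. Eliminating the earlier indices leaves a Schur complement whose $J\times J$ block is $C_{J,J}^{-1}+F$. Here $F$ is divisible by $\zeta$ and does not depend on the signs in $J$.

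We process $(J,F)$ recursively, starting from all pairs and $F=-\zeta\Gamma$. If $J$ is the single pair $j$, then $D_j=D_{j-1}\det(I+C_{J,J}F)$, and we try both signs. Otherwise, split $J$ into halves $J_1,J_2$. Process $(J_1,F_{11})$, which fixes the signs in $J_1$, and then process
\[
\big(J_2,\;F_{22}-F_{21}(C_{J_1,J_1}^{-1}+F_{11})^{-1}F_{12}\big).
\]
Since $\zeta$ divides $F_{11}$, the inverse is a Neumann series with $p+1$ terms. The time satisfies $\mathcal T(q)\le2\mathcal T(\lceil q/2\rceil)+q^\omega\mathrm{poly}(p)$, which gives the claim.
\end{proof}

\subsection{Proof of Lemma \ref{lem:halve}}

\begin{proof}
Write $\Sigma=\Sigma(w)$ and $t=\tail(w)$. The matrix $G=(\sqrt{w_iw_j}A_{ij})_{i,j\in S}$ has the same nonzero eigenvalues as $\Sigma$. Call them $\nu_1\ge\nu_2\ge\cdots$.

\emph{The level $\mu$.} From the characteristic polynomial of $G$, compute $\mu=e_{2k}(\nu)/e_{2k-1}(\nu)$, with $\mu=0$ if $e_{2k}(\nu)=0$. Since $\Pi$ has rank $k$, we have $\sum_{i>k}\nu_i\le t$. Lemma \ref{lem:gs} then gives $\mu\le t/k$. We claim that
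\begin{equation}\label{eq:dim}
\sum_i\frac{\nu_i}{\nu_i+\mu}\le2k.
\end{equation}
If $\mu=0$, the sum has fewer than $2k$ terms. Otherwise, let $e_j^{(i)}$ be $e_j$ evaluated with $\nu_i$ removed, so that $e_j(\nu)=e_j^{(i)}+\nu_ie_{j-1}^{(i)}$. Applying this to the numerator and denominator of $\mu$, Newton's inequalities give $e_{2k}^{(i)}/e_{2k-1}^{(i)}\le\mu$. Therefore
\[
2k=\sum_i\frac{\nu_ie_{2k-1}^{(i)}}{e_{2k}(\nu)}=\sum_i\frac{\nu_i}{\nu_i+e_{2k}^{(i)}/e_{2k-1}^{(i)}}\ge\sum_i\frac{\nu_i}{\nu_i+\mu}.
\]

\emph{The weights $w'$.} Let $H=\Sigma+\mu I$ and $\psi_i=\sqrt{w_i}\,(H^\dagger)^{1/2}a_i$ for $i\in S$. These vectors lie in $\range(P_S)=\range(\Sigma)$ and satisfy $\sum_i\psi_i\psi_i^\top\preceq I$. Their Gram matrix is $G(G+\mu I)^\dagger$, which we can compute. By \eqref{eq:dim}, at most $2k/\eta$ of them have $\|\psi_i\|^2>\eta$. Pair up the others, leaving at most $1+2k/\eta=h$ indices of $S$ unpaired in total.

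Sign the pairs using Lemma \ref{lem:sign}, and put $\xi_i=0$ at all other indices. Then $Z=\sum_i\xi_i\psi_i\psi_i^\top$ has $\|Z\|\le\delta$. Flip all signs if necessary, so that $\tr Z=\sum_i\xi_i\|\psi_i\|^2\le0$. Set $w'_i=(1+\xi_i)w_i$. One index of each pair gets weight zero, which proves (a).

We have $\Sigma(w')-\Sigma=H^{1/2}ZH^{1/2}$ and $Z\succeq-\delta P_S$. Since $H^{1/2}P_SH^{1/2}=\Sigma+\mu P_S$, part (b) follows.

\emph{The tail.} Write $H^{1/2}=\sqrt\mu\,I+\Sigma^{1/2}W$, where $W=\Sigma^{1/2}(H^{1/2}+\sqrt\mu\,I)^\dagger$. Then $W$ is symmetric, $\|W\|\le1$, and $\|W\|_F^2\le2k$ by \eqref{eq:dim}. The matrix $F=(I-\Pi)\Sigma^{1/2}$ has $\|F\|_F^2=t$. Expanding, and using $\tr Z\le0$ and $k\mu\le t$,
\begin{align*}
\tail(w')-t&=\mu\tr\big((I-\Pi)Z\big)+2\sqrt\mu\,\tr(FWZ)+\tr(FWZWF^\top)\\
&\le\delta k\mu+2\delta\sqrt{2k\mu t}+\delta t\le5\delta t.
\end{align*}
This proves (c).
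\end{proof}

\section{Replacing DPP Sampling with a Greedy Choice}\label{s:greedy}

\begin{proof}[Proof of Lemma \ref{lem:greedy}]
Since $r_i=a_i^\top y$, Lemma \ref{lem:halve}(b) gives
\begin{equation}\label{eq:cert}
\Delta_v(r)=y^\top\big((1-\delta)\Sigma(w_v)-\Sigma(w'_v)\big)y\le\delta\mu_v\|P_{S_v}y\|^2.
\end{equation}
Let $\ell(v)$ be the height of $v$, and let $s_\ell=\sum_{v:\ell(v)=\ell}\sum_iw'_{v,i}r_i^2$. The leaves partition $[n]$, so $s_0=\|r\|^2$. The residual vanishes on $S_0$, so $s_L=0$. The values $\Delta_v(r)$ at height $\ell\ge1$ add up to $(1-\delta)s_{\ell-1}-s_\ell$. Telescoping gives
\begin{equation}\label{eq:tele}
\|r\|^2=\sum_{v\text{ internal}}(1-\delta)^{-\ell(v)}\Delta_v(r).
\end{equation}
Hence some $\Delta_v(r)$ is positive, and that node has $\mu_v>0$ by \eqref{eq:cert}.

Let $\gamma>0$ be the maximum of $\Delta_v(r)/(\delta\mu_v)$ over nodes with $\mu_v>0$. Then $\Delta_v(r)\le\gamma\delta\mu_v$ at every internal node, by \eqref{eq:cert} when $\mu_v=0$. By Lemma \ref{lem:halve}(c) and linearity of $\tail$,
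\[
\sum_{v:\ell(v)=\ell}\mu_v\le\frac{(1+5\delta)^{\ell-1}}k\tail(\mathbf 1)\le\frac ek\tail(\mathbf 1).
\]
Substitute this into \eqref{eq:tele}, using $\delta L=1/5$ and $(1-\delta)^{-L}\le5/4$. We get $\|r\|^2\le\frac e4\gamma\tail(\mathbf 1)/k$. By \eqref{eq:cert}, the chosen node has $\|P_{S_v}y\|^2\ge\gamma\ge k\|r\|^2/\tail(\mathbf 1)$.
\end{proof}

\section{General Linear Systems}\label{s:gen}

\subsection{Two Cases with Few Passes}

We first show that either randomness or definiteness removes the dependence of the pass count on $k$. The first case is standard, and the second introduces our determinant argument.

\begin{lemma}\label{lem:few}
For $A\in\mathcal A(k,\kappa)$, one can find $\tilde x$ with $\|A\tilde x-b\|\le\epsilon\|b\|$ using $\Ot(k+\kappa)$ products and $\Ot(\kappa)$ passes: (a) by a randomized algorithm, with probability $0.99$; (b) by a deterministic algorithm, if $A$ is positive definite.
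\end{lemma}

\begin{proof}
(a) Randomized subspace iteration multiplies $A$ and $A^\top$ by $O(\log n)$ blocks of $k$ vectors. With probability $0.99$, it finds $Z$ with orthonormal columns and $\|A-ZZ^\top A\|\le2\sigma_{k+1}(A)$ \cite[Theorem 1]{MM15}. Then $A^\top A\preceq A^\top ZZ^\top A+4\kappa^2I\preceq5\kappa^2A^\top A$. With the middle matrix as preconditioner, CG on the normal equations takes $O(\kappa\log1/\epsilon)$ iterations.

(b) Partition $[n]$ into $B'=\lceil k/\kappa\rceil$ nearly equal blocks, and define $\Top$ for this partition. Start with $U$ empty. Repeatedly let $x$ minimize $\|x-x^*\|_A$ over $\range(U)$, put $r=b-Ax$, and append $u=\Top(r)$ to $U$, stopping if $r=0$. The only query in a step is $Au$.

We have $U^\top r=0$, and each column of $U$ is supported on one block. So $U^\top u=0$, and $U$ has orthonormal columns. Let $\pi_t=\min_z\|u-Uz\|_A^2$ at step $t$. This step lowers $\|x-x^*\|_A^2$ by
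\[
\frac{(r^\top u)^2}{\pi_t}\ge\frac{\|r\|^2}{B'\pi_t}\ge\frac{\|x-x^*\|_A^2}{B'\pi_t}.
\]
After $T$ steps, eigenvalue interlacing gives $\prod_t\pi_t=\det(U^\top AU)\le\|A\|^k\kappa^T$. If $T\ge k\log_2\|A\|$, the AM--GM inequality gives $\sum_t1/\pi_t\ge T/(2\kappa)$. Therefore $T=O(k\log\|A\|+B'\kappa\log(\|A\|/\epsilon))$ steps suffice, and each costs $O(1/B')$ passes.
\end{proof}

\subsection{Counting the Steps of Algorithm \ref{alg:gen}}

\begin{lemma}\label{lem:steps}
Any $J$ calls to Algorithm \ref{alg:gen} append $T=O(JB\log m+k\log(2\|A\|))$ columns to $U$ in total.
\end{lemma}

\begin{proof}
The singular values of $K$ are those of $A$, each repeated twice. We count three kinds of steps.

\emph{Steps that update the model.} The matrix $N$ is skew-symmetric. When $u$ and $u'$ are appended to $V$, the Schur complement of the old $V^\top KV$ in the new one is
\[
[u\;u']^\top N\,[u\;u']=\begin{pmatrix}0&-p\\p&0\end{pmatrix},\qquad p=u'^\top Nu\ge\frac{\|Nu\|}{\sqrt B}>2\kappa.
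\]
So $V^\top KV$ stays invertible, and its determinant is multiplied by $p^2$. The columns of $V$ are unit vectors, so $\det(V^\top V)\le1$. After $q$ updates,
\[
(2\kappa)^{2q}\le\det(V^\top KV)\le\det(V^\top V)\prod_{i\le2q}\sigma_i(K)\le\|A\|^{2k}\kappa^{2q}.
\]
Hence $q\le k\log_2\|A\|$.

\emph{Long steps.} Let $g=\hat M^\top r$. Since $\hat M-mI$ is skew-symmetric, $\|g\|\ge m\|r\|>0$. By \eqref{eq:model} we have $\hat MU=MU$, so $U^\top g=(MU)^\top r=0$. As in Lemma \ref{lem:few}, it follows that $U^\top u=0$ and that $U$ has orthonormal columns.

Let $\pi_t=\min_z\|M(u-Uz)\|^2$ at step $t$, so that $\pi_t\ge m^2$. Call the step \emph{long} if $\pi_t>2m^2$. Since $M^\top M=m^2I+K^\top K$ and $\kappa/m\le1/4$, interlacing gives
\[
\prod_{t\le T}\frac{\pi_t}{m^2}=\frac{\det(U^\top M^\top MU)}{m^{2T}}\le(2\|A\|^2)^{2k}\Big(\frac{17}{16}\Big)^T.
\]
So at most $2k\log_2(2\|A\|^2)+T/10$ steps are long.

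\emph{All other steps.} Here $\|Nu\|\le2\kappa\sqrt B=m/(2\sqrt B)$. Using $Qu=u$,
\[
r^\top Mu=g^\top u+(Qr)^\top Nu\ge\frac{m\|r\|}{\sqrt B}-\|r\|\,\|Nu\|\ge\frac{m\|r\|}{2\sqrt B}.
\]
Appending $u$ lowers $\|r\|^2$ by $(r^\top Mu)^2/\pi_t\ge\|r\|^2/(8B)$. No step within a call increases $\|r\|$, so each call has $O(B\log m)$ steps of this kind.

Adding the three counts and absorbing the term $T/10$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gen}}\label{s:refine}

\begin{proof}
We use two nested refinement loops. Every correction $d$ lies in $\range(U)$, so $Kd$ is known and the residuals need no further queries.

The inner loop solves a system in $I+K$. Given its residual $f$, it adds the output $d$ of Algorithm \ref{alg:gen} to the solution. Since $Md$ is an orthogonal projection of $f$, we have $\|d\|\le\|f\|/m$. The new residual satisfies
\[
\|f-(I+K)d\|\le\|f-Md\|+(m-1)\|d\|\le\Big(1-\frac1{2m}\Big)\|f\|.
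\]
Thus $O(m)$ calls reach relative residual $0.1$.

The outer loop solves $Kz=(b,0)$. Given its residual $f$, it adds the output $d$ of the inner loop to $z$. All singular values of $I+K$ are at least $\sqrt2$, so
\[
\|f-Kd\|\le\|f-(I+K)d\|+\|d\|\le\big(0.1+1.1/\sqrt2\big)\|f\|\le0.9\|f\|.
\]
After $O(\log1/\epsilon)$ rounds, the second half $\tilde x$ of $z$ satisfies $\|A\tilde x-b\|\le\epsilon\|b\|$.

There are $J=O(m\log1/\epsilon)$ calls in all. Lemma \ref{lem:steps} gives $T=\Ot(\kappa B^2+k)=\Ot(k+\kappa)$ steps. Each uses $O(1)$ products and $O(1/B)$ passes, so the number of passes is $\Ot(\kappa B+k/B)=\Ot(\kappa+\sqrt{k\kappa})$.

Every query has a single vector, so a pass takes $O(n^2)$ time. We maintain a QR factorization of $MU$, and store $K-N$ as a sum of rank-two terms, one per model update. Both $U$ and $V$ have $O(\min\{T,n\})$ columns, so the remaining work is $O(n\min\{T,n\})$ per step or call. Its total is $\Ot(nk^2+n^2\kappa)$.
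\end{proof}

\section{Lower Bound for Deterministic Solvers}\label{s:lower}

\begin{theorem}[Lower bound]\label{thm:lower}
There is a constant $c>0$ with the following property. Let $\kappa\ge2$, and suppose that $\Lambda=\max\{\kappa,\sqrt{k\kappa}\}$ lies in $[1/c,\,cn]$. For every deterministic algorithm that uses at most $cn$ products and $c\Lambda$ passes, there are $A\in\mathcal A(k,\kappa)$ with $\|A\|\le\Lambda$ and a unit vector $b$ on which its output $x$ has $\|Ax-b\|\ge4/\sqrt\Lambda$.
\end{theorem}

\begin{remark}
Theorems \ref{thm:gen} and \ref{thm:lower} match in both $k$ and $\kappa$, up to logarithmic factors. The lower bound also applies to symmetric indefinite matrices, with $2k$ outliers, because queries to $\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$ can be simulated by queries to $A$.
\end{remark}

\subsection{The Adversary}

\begin{lemma}\label{lem:spread}
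There is a constant $\alpha>0$ such that the following holds for large $n$. Given a subspace $D$ with $\dim D\le\alpha n$ and a set $S'$ with $|S'|\le2\alpha n$, there is a unit vector $g\perp D+\R^{S'}$ whose squared distance from $D+\R^S$ is at least $1/2$ for every $S$ with $|S|\le2\alpha n$.
\end{lemma}

\begin{proof}
Let $\alpha\le1/100$. Draw $g$ uniformly from the unit sphere of $(D+\R^{S'})^\perp$, a space of dimension at least $n/2$. For fixed $S$, the norm of the projection of $g$ onto $D+\R^S$ is $1$-Lipschitz in $g$ and has mean square at most $6\alpha$. By concentration on the sphere, its square exceeds $1/2$ with probability at most $2e^{-c_0n}$, where $c_0>0$ does not depend on $\alpha$. There are at most $(e/2\alpha)^{2\alpha n}$ sets $S$, so a union bound succeeds for small $\alpha$.
\end{proof}

Let $R=\lfloor\Lambda/16\rfloor$ and write $u\wedge u'=uu'^\top-u'u^\top$. The adversary builds a path of vectors $u_0,u_1,\dots,u_J$, and its final instance is
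\begin{equation}\label{eq:hard}
A=I+K,\qquad K=R\sum_{j=1}^Ju_{j-1}\wedge u_j,\qquad b=u_0.
\end{equation}
By splitting queries, we may assume that each has $|S|\le\alpha n$. This preserves the number of passes and multiplies the number of products by $O(1/\alpha)$. Group consecutive queries into \emph{phases}, closing a phase once the sizes of its sets add up to at least $\alpha n$. A phase then touches at most $2\alpha n$ coordinates. The path is built as follows.

\begin{enumerate}
\item \emph{When phase $\ell$ opens,} let $D_\ell$ be the span of all earlier vertices, and of $v$ and $E_Sv$ for every vector $v$ of every earlier query $S$. Apply Lemma \ref{lem:spread} to $D_\ell$ and the set of coordinates touched in phase $\ell-1$. Append the resulting vector $g_\ell$ to the path. Phase $1$ opens before the algorithm starts, and $b=g_1$.
\item \emph{At the $t$-th query of phase $\ell$,} let $S_1,\dots,S_t$ be the sets queried so far in this phase. Let $f_t$ be the projection of $g_\ell$ onto $(D_\ell+\R^{S_1\cup\dots\cup S_t})^\perp$, so that $\|f_t\|^2\ge1/2$. Append $f_t/\|f_t\|^2$, and then answer the query using \eqref{eq:hard} for the path built so far.
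\item \emph{When the algorithm outputs $x$,} open one last phase, adding $x$ to its subspace $D_\ell$. The last vertex then satisfies $u_J^\top x=0$.
\end{enumerate}

If $c$ is small enough, there are at most $c\Lambda/\alpha+2\le R$ phases and $\dim D_\ell\le O(cn/\alpha)+R+1\le\alpha n$. So Lemma \ref{lem:spread} always applies. The vertices of phase $\ell$ lie in $D_\ell^\perp$, so vertices of different phases are orthogonal.

\begin{lemma}[Consistency]\label{lem:consistent}
All answers agree with the final matrix $A$.
\end{lemma}

\begin{proof}
Take a query $S$ of phase $\ell$ and one of its vectors $v$. Since $K$ is skew-symmetric, the answer is determined by $KE_Sv$ and $E_SKv$. A term $u\wedge u'$ contributes to neither if $u$ and $u'$ both vanish on $S$. The same is true if $u$ and $u'$ are both orthogonal to $v$ and $E_Sv$. All vertices from the one appended at this query up to and including $g_{\ell+1}$ vanish on $S$. All vertices from $g_{\ell+1}$ onward are orthogonal to $v$ and $E_Sv$. This covers every term added after the answer was given.
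\end{proof}

\begin{lemma}[Spectrum]\label{lem:spectrum}
The final matrix satisfies $A\in\mathcal A(k,\kappa)$ and $\|A\|\le\Lambda$.
\end{lemma}

\begin{proof}
Skew-symmetry of $K$ gives $\sigma_n(A)\ge1$. Fix a phase, and put $f_0=g_\ell$ and $z_t=f_{t-1}-f_t$. The $f_t$ are projections of $g_\ell$ onto decreasing subspaces. So the $z_t$ are mutually orthogonal, $z_t\perp f_s$ for $s\ge t$, and $\sum_t\|z_t\|^2\le1/2$. The $t$-th edge of the phase contributes $c_t\,z_t\wedge f_t$ to $K/R$, where $c_t=\|f_{t-1}\|^{-2}\|f_t\|^{-2}\le4$.

Consider an interval $G$ of indices with last element $s$, and call $\sum_{t\in G}\|z_t\|^2$ its \emph{mass}. Then
\begin{equation}\label{eq:group}
\sum_{t\in G}c_t\,z_t\wedge f_t=\Big(\sum_{t\in G}c_tz_t\Big)\wedge f_s+\sum_{t,t'\in G,\;t<t'}c_t\,z_t\wedge z_{t'}.
\end{equation}
The first term has rank at most two. The second has Frobenius norm at most four times the mass, and is zero if $|G|=1$. For disjoint intervals, in the same phase or in different ones, the second terms act on orthogonal subspaces.

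First take $G$ to be a whole phase. Then \eqref{eq:group} has norm at most $2\sqrt2+2$, and different phases act on orthogonal subspaces. An edge joining two phases has norm at most $\sqrt2$, and alternate edges of this kind act on orthogonal subspaces. Hence $\|K\|\le(4\sqrt2+2)R\le8R\le\Lambda/2$, and $\|A\|\le\Lambda$. If $\kappa\ge k$, then $\Lambda=\kappa$ and we are done.

Now let $\kappa<k$ and $\beta=\kappa/(8R)$. Cut each phase greedily into maximal intervals that have mass at most $\beta$ or are singletons. Two consecutive intervals have total mass above $\beta$, so a phase has at most $1/\beta+1$ of them. Apply \eqref{eq:group} to each interval, and count the edges between phases as rank-two terms. This writes $K$ as a matrix of norm at most $4R\beta=\kappa/2$, plus a matrix of rank at most
\[
2R\Big(\frac1\beta+2\Big)=\frac{16R^2}\kappa+4R\le\frac k{16}+\frac k4\le k.
\]
Therefore $\sigma_{k+1}(A)\le1+\kappa/2\le\kappa$.
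\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
By Lemmas \ref{lem:consistent} and \ref{lem:spectrum}, the pair $(A,b)$ is a valid input on which the algorithm outputs $x$. Let $\psi=\sum_\ell g_\ell$, so that $\|\psi\|\le\sqrt R$. Since $g_\ell^\top f_t=\|f_t\|^2$ and different phases are orthogonal, every vertex has $\psi^\top u_j=1$. The sum in \eqref{eq:hard} therefore telescopes to $\psi^\top K=R(u_J-b)^\top$.

Let $r=b-Ax$. Take the inner product of this equation with $\psi$ and with $x$. Using $u_J^\top x=0$ and $x^\top Kx=0$, we get
\[
1=\psi^\top r+\psi^\top x-R\,b^\top x,\qquad b^\top x=r^\top x+\|x\|^2.
\]
Substituting the second identity into the first and maximizing over $x$ gives
\[
1=\psi^\top r+(\psi-Rr)^\top x-R\|x\|^2\le\psi^\top r+\frac{\|\psi-Rr\|^2}{4R}=\frac{\|\psi+Rr\|^2}{4R}.
\]
Hence $R\|r\|\ge2\sqrt R-\|\psi\|\ge\sqrt R$, and $\|r\|\ge1/\sqrt R\ge4/\sqrt\Lambda$.
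\end{proof}

\end{document}
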